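# On the Strength of Compact Linear Relaxations for the Anchored $k$-Core Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum anchored $k$-core problem asks which $b$ members of an $n$-member network should be paid to stay, so that as many others as possible keep $k$ active neighbors. Kroger, Validi, and Hicks proved that the linear programming (LP) relaxation of their reduced model is contained in that of a naïve model. We strengthen the reduced model and study how strong a compact relaxation can be, measuring the integrality gap over all nonnegative vertex weights. First, we construct in polynomial time a relaxation that is contained in the reduced one and equals the integer hull when $k\le2$. For $2\le k\le b\le n/8$, it improves the reduced bound by a factor of at least $n/(16b)$ on some graphs. Second, for $b\ge k$, one valid inequality brings the gap down to at most $3\sqrt{kn/b}$ on every graph. We prove that this inequality exists, but not that it can be found efficiently. Third, this guarantee is best possible up to a logarithmic factor when $k\ge3$ and $k\log^2n\le b\le n/(k\log^7n)$: on some graphs, every polynomial-size linear extended formulation has gap $\Omega(\sqrt{kn/b}/\log n)$. The lower bound is unconditional and uses 0–1 weights.

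**Keywords:** user engagement • anchored $k$-core • extended formulations • integrality gap

## 1. Introduction

One departure can empty a community. Suppose that its members are arranged along a path and that each stays only while two friends stay. The two end members leave, their neighbors follow, and eventually nobody remains. Paying the two end members to stay would have kept everyone. Bhawalkar et al. (2015) modeled such interventions by the maximum anchored $k$-core problem, in which at most $b$ *anchors* stay unconditionally and every other member needs $k$ active neighbors.

An operator who solves this problem by integer programming (IP) depends on the quality of the LP bound. Kroger et al. (2024) proposed a *reduced* model, and their main theorem states that $\mathcal P_{\rm Reduced}\subseteq\mathcal P_{\text{Naïve}}$, with strict inclusion on some instances. That theorem does not say how far $\mathcal P_{\rm Reduced}$ is from the integer hull, or how much closer another compact formulation can get. We address both questions. An inclusion between polytopes concerns all linear objectives at once, so we allow arbitrary nonnegative weights on the members.

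### Our Contributions

Section 2 reviews earlier work, and Section 3 fixes notation. Sections 4 and 5 prove the following results.

1. **A stronger formulation (Theorem 1).** We construct in polynomial time a relaxation $\mathcal P_{\rm Forest}\subseteq\mathcal P_{\rm Reduced}$. It is the integer hull whenever the vertices outside the $k$-core induce a forest, which always happens for $k\le2$. For all $2\le k\le b\le n/8$, there are graphs on which its bound is smaller than the reduced bound by a factor of at least $n/(16b)$, even with unit weights.

2. **A guarantee on every graph (Theorem 2).** For $b\ge k$, adding one suitable inequality to either relaxation yields a gap of at most $3\sqrt{kn/b}$. Our procedure for finding this inequality solves weighted instances of the problem, so this is an existence result.

3. **A nearly matching lower bound (Theorem 3 and Corollary 1).** For $k\ge3$ and $k\log^2n\le b\le n/(k\log^7n)$, no polynomial-size linear formulation improves this worst-case guarantee by more than a factor of $O(\log n)$. For fixed $0<\varepsilon<1/2$, large $n$, and $3\le k\le b\le n^{\varepsilon/4}$, a gap of $n^{1/2-\varepsilon}$ requires $n^{\varepsilon b/6}$ inequalities on some graphs.

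The lower bounds allow any auxiliary variables, any coefficients, and unlimited time to build the formulation from the graph. They use 0–1 weights, which count the engaged members of a target group. No such bound can hold for the unit-weight objective alone, because one inequality closes the gap for any single objective.

## 2. Literature Review

The $k$-core is due to Seidman (1983). Bhawalkar et al. (2015) solved the anchored problem in polynomial time for $k=2$ and for graphs of bounded treewidth. For $k\ge3$, they showed that approximation within $O(n^{1-\varepsilon})$ is NP-hard, so one should not expect an efficient version of Theorem 2. Chitnis et al. (2013) obtained further hardness results, and Zhang et al. (2017) and Laishram et al. (2020) designed heuristics. The closest work to ours is Kroger et al. (2024), who give the reduced model, facets, and additional inequalities. We know of no earlier integrality gap guarantee or formulation size lower bound for this problem.

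Our formulation combines variable copying (Guignard and Kim 1987) with the polyhedral description of dynamic programs (Martin et al. 1990), applied to a tree recursion like that of Bhawalkar et al. (2015). Bazzi et al. (2019) observed that a result of Feige and Jozeph (2014) gives a linear-size LP with gap $O(\sqrt n)$ for the stable sets of a fixed graph. Theorem 2 adapts that greedy idea and uses the budget to sharpen it.

Lower bounds on formulation size rest on the nonnegative factorizations of Yannakakis (1991), which Braun et al. (2015) extended to approximations. Our coordinatewise estimate is in the spirit of the information-theoretic arguments of Braverman and Moitra (2013) and Braun and Pokutta (2016). Brown-Cohen and Raghavendra (2020) proved lower bounds for random constraint satisfaction problems. A recent preprint (arXiv:2612.35578) obtains exponential lower bounds for linear and semidefinite formulations and their approximations through bounded independence. We do not use its results, and we claim no priority for the use of bounded independence.

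Three other ingredients have classical sources. Graphs of low-degree polynomials serve as hard set systems in Andreev's function (see Alon and Boppana 1987). Anderson and Mayr (1984) simulated monotone circuits by degree conditions. Moment bounds under limited independence appear in Schmidt et al. (1995). Our task in Section 5 is to combine these ideas with only a constant-factor overhead in vertices, while allowing anchors to be placed anywhere in the construction.

## 3. Preliminaries

Let $G=(V,E)$ be a simple graph on $n$ vertices, and let $1\le k\le n$ and $0\le b\le n$ be integers. Logarithms are to base two. The $k$-core $K$ is the largest vertex set that induces minimum degree at least $k$. Put
$$R=V\setminus K,\qquad R'=\{v\in R:\deg(v)\ge k\},\qquad w_v=|N(v)\cap K|.$$
By maximality of $K$, every nonempty subset of $R$ contains a vertex with fewer than $k$ neighbors in that subset. Hence $G[R]$ has at most $(k-1)|R|$ edges, and it is a forest when $k\le2$.

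**Definition 1.** An *anchored $k$-core* is a pair $(C,A)$ of disjoint vertex sets such that each vertex of $C$ has at least $k$ neighbors in $C\cup A$. Vertices of $C$ are *engaged*, and vertices of $A$ are *anchors*. The pair is *feasible* if $K\subseteq C$ and $|A|\le b$.

Requiring $K\subseteq C$ loses nothing when weights are nonnegative. Let $P_{k,b}(G)\subseteq\mathbb R^{2n}$ be the convex hull of the characteristic vectors $(x,y)$ of feasible pairs. The polytope $\mathcal P_{\rm Reduced}$ of Kroger et al. (2024) consists of the points $(x,y)\ge0$ satisfying
$$
\begin{aligned}
\sum_{u\in N(v)\cap R}(x_u+y_u)&\ge(k-w_v)x_v&&\forall v\in R', &&\text{(1a)}\\
x_v+y_v&\le1&&\forall v\in R', &&\text{(1b)}\\
\sum_{v\in R}y_v&\le b, && &&\text{(1c)}\\
(x_v,y_v)&=(1,0)&&\forall v\in K, &&\text{(1d)}\\
x_v&=0&&\forall v\in R\setminus R'. &&\text{(1e)}
\end{aligned}
$$
Their degree constraints for vertices of $K$ follow from (1d) and are omitted here.

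**Definition 2.** A *relaxation* is a polyhedron $Q$ with $P_{k,b}(G)\subseteq Q\subseteq\mathbb R^{2n}$. It has *size* at most $S$ if it is an affine image of a polyhedron defined by at most $S$ inequalities and any number of equations. Its *gap*, written $\operatorname{gap}(Q)$, is the infimum of all $\rho\ge1$ such that
$$\max_{(x,y)\in Q}c^Tx\le\rho\max_{(x,y)\in P_{k,b}(G)}c^Tx\qquad\forall c\in\mathbb R^V_+.$$

We use the following published result.

**Fact 1** (Superconcentrators; Pippenger 1977). *For every $N$, there is an acyclic digraph with $O(N)$ vertices and arcs, $N$ inputs of in-degree zero, and $N$ outputs of out-degree zero, in which any $j$ inputs can be linked to any $j$ outputs by $j$ vertex-disjoint paths, for each $j\le N$.*

## 4. Strengthened IP Formulation

Fix a maximal spanning forest $F$ of $G[R]$, and extend it to a tree $\Gamma$ in two steps. First, for each ordered pair $(u,v)$ such that $uv$ is an edge of $G[R]$ outside $F$, attach to $v$ a new leaf $u^v$, called a *copy* of $u$. Second, add a root joined to one vertex in each component of $F$. The tree $\Gamma$ has $O(kn)$ nodes.

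A *labeling* assigns to each node a pair $(x,y)\in\{(0,0),(1,0),(0,1)\}$, where the root receives $(0,0)$ and copies have $y=0$. A node is *selected* if $x+y=1$. The labeling is *admissible* if

- at most $b$ nodes have $y=1$, and
- each $v\in R$ with $x_v=1$ has at least $k-w_v$ selected neighbors in $\Gamma$.

We define $\mathcal P_{\rm Forest}$ as the set of points $(x,y)$ that satisfy (1d) and whose restriction to $R$ extends to a convex combination of admissible labelings with
$$x_{u^v}=x_u+y_u\qquad\text{for every copy }u^v.\tag{2}$$

**Proposition 1.** *The convex hull of the admissible labelings has an extended formulation with $O(k^3(b+1)^2n)$ inequalities that can be built in polynomial time.*

**Proof of Proposition 1.** For a node $v$ with children $u_1,\dots,u_p$, introduce *stages* $(v,0),\dots,(v,p)$. A *state* of stage $(v,j)$ records three items:

- the label of $v$;
- the number of selected nodes among $u_1,\dots,u_j$, capped at $k$;
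- the number of anchors among $v$ and the subtrees of $u_1,\dots,u_j$, which must be at most $b$.

A *move* at $(v,0)$ is a permitted label of $v$. For $j\ge1$, a move at $(v,j)$ takes a state from $(v,j-1)$ and a state from the last stage of $u_j$. If $u_j\in R$ has $x=1$, we require that its count of selected children, plus one if $v$ is selected, be at least $k-w_{u_j}$. Each move produces the updated state, and moves that exceed the budget are discarded.

Every stage $\sigma$, except the last stage of the root, supplies exactly one stage $\sigma^+$. These links form a tree. Admissible labelings correspond to choices of one move per stage in which the state produced at $\sigma$ is the state taken from it at $\sigma^+$.

Give each move $\mu$ at stage $\sigma$ a variable $\lambda_{\sigma\mu}\ge0$, and impose
$$\sum_\mu\lambda_{\sigma\mu}=1,\qquad\sum_{\mu\text{ produces }s}\lambda_{\sigma\mu}=\sum_{\mu\text{ takes }s\text{ from }\sigma}\lambda_{\sigma^+\mu}.\tag{3}$$
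Here, the first equation is imposed for every stage, and the second for every nonfinal stage $\sigma$ and every state $s$ of $\sigma$. Let $(x_v,y_v)$ be the $\lambda$-average of the labels at stage $(v,0)$.

Every admissible labeling gives a solution of (3). Conversely, given a solution, draw a move at the final stage with probabilities $\lambda$. Once the move at $\sigma^+$ has taken state $s$ from $\sigma$, draw a move at $\sigma$ among those producing $s$, with probability proportional to $\lambda$. By (3) and induction, each move is drawn with probability $\lambda_{\sigma\mu}$. We obtain a random admissible labeling with mean $(x,y)$.

There are $O(kn)$ stages, each with at most $9(k+1)^2(b+1)^2$ moves. □

**Theorem 1.** *For every instance, $\mathcal P_{\rm Forest}$ has a formulation of size $O(k^3(b+1)^2n)$ that can be built in polynomial time, and*
$$P_{k,b}(G)\subseteq\mathcal P_{\rm Forest}\subseteq\mathcal P_{\rm Reduced}.$$
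*Moreover:*

*(i) If $G[R]$ is a forest, and in particular if $k\le2$, then $\mathcal P_{\rm Forest}=P_{k,b}(G)$.*

*(ii) If $2\le k\le b\le n/8$, there is an $n$-vertex graph on which the maximum of $\sum_vx_v$ is at least $n/8$ over $\mathcal P_{\rm Reduced}$ and less than $2b$ over $\mathcal P_{\rm Forest}$. On this graph, $\operatorname{gap}(\mathcal P_{\rm Reduced})\ge n/(16b)$.*

**Proof of Theorem 1.** The size bound follows from Proposition 1. A feasible pair gives an admissible labeling when its copies are labeled according to (2). This proves the first inclusion.

Every admissible labeling satisfies (1b), (1c), and the version of (1a) in which $x_{u^v}$ replaces $x_u+y_u$ for edges outside $F$. It also satisfies (1e), because a vertex $v\in R\setminus R'$ has only $\deg(v)-w_v<k-w_v$ neighbors in $\Gamma$ other than the root. These linear conditions pass to convex combinations. Substituting (2) proves the second inclusion.

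If $G[R]$ is a forest, there are no copies, and admissible labelings correspond exactly to feasible pairs. This proves (i). The next example proves (ii).

**Example 1.** Take $k-1$ hubs and $\lfloor(n-k+1)/3\rfloor$ clients. Join every hub to every client, give each client two private leaves, and pad with isolated vertices. Since $n\ge8b\ge8k$, there are at least $n/4\ge2k$ clients. Deleting leaves, then clients, then hubs shows that $K=\emptyset$.

Set $y=0$. Set $x=1$ on hubs, $x=(k-1)/k$ on clients, and $x=0$ elsewhere. Constraint (1a) is tight at each client, and it holds at each hub because $2k\cdot(k-1)/k\ge k$. This point belongs to $\mathcal P_{\rm Reduced}$ and has value at least $n/8$.

In an admissible labeling, no private leaf or isolated vertex has $x=1$. A client with $x=1$ therefore has an anchored private leaf. Hence $\sum_{v\in R}x_v\le b+k-1<2b$, and this inequality holds throughout $\mathcal P_{\rm Forest}$. □

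**Remark 1.** The fractional point in Example 1 has $y=0$, no vertex has degree exactly $k$, and $b\ge k$. It therefore also survives all inequalities and fixings in Propositions 8–11 of Kroger et al. (2024).

We next show that one inequality gives a guarantee on all graphs.

**Theorem 2.** *Suppose that $b\ge k$, and put $p=\lfloor b/k\rfloor$ and $s=\sqrt{p|R'|}$. There is a set $U\subseteq R'$ such that*
$$\sum_{v\in U}x_v\le s\tag{4}$$
*is valid for $P_{k,b}(G)$, and adding (4) to $\mathcal P_{\rm Reduced}$ or to $\mathcal P_{\rm Forest}$ yields a relaxation with gap at most*
$$\max\left\{1,\,2\sqrt{|R'|/p}\right\}\le3\sqrt{kn/b}.$$

**Proof of Theorem 2.** Any set $I\subseteq R'$ of at most $p$ vertices can be engaged simultaneously: choose $k$ neighbors of each of its vertices, and anchor those outside $K\cup I$. If $|R'|\le p$, the gap is therefore already one, and we take $U=\emptyset$. Assume that $|R'|>p$, so that $s>p$.

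Start with $U=R'$. While some feasible pair $(C,A)$ has $|C\cap U|>s$, remove $C\cap U$ from $U$. Let $I_1,\dots,I_J$ be the removed sets. Then $J\le|R'|/s=s/p$, and (4) is valid for the final set $U$.

Fix $c\ge0$, and let $Z$ be the maximum of $c(C\setminus K)$ over feasible pairs. Each $I_j$ has weight at most $Z$, and so does every subset of $U$ with at most $p$ vertices.

Suppose that $(x,y)\in\mathcal P_{\rm Reduced}$ satisfies (4). The restriction of $(p/s)x$ to $U$ has entries in $[0,1]$ and sum at most $p$, so its weight is at most $Z$. Consequently,
$$c^Tx\le c(K)+JZ+\frac sp\,Z\le2\sqrt{|R'|/p}\,\bigl(c(K)+Z\bigr).$$
The integer optimum is $c(K)+Z$. The last inequality in the theorem follows from $p\ge b/(2k)$. □

## 5. Polyhedral Study

We now show that Theorem 2 is nearly best possible for $k\ge3$. We first prove that a small LP cannot certify that most words have low agreement with a code. We then build a graph in which the only large sets of engaged target vertices are parts of codewords.

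### 5.1. Agreement with a Code

Let $\Sigma$ be an alphabet of size $L\ge2$, and let $t\ge2$ be even. Let $\omega=(\omega_1,\dots,\omega_m)$ be a map from a finite probability space $\Omega$ to $\Sigma^m$ whose coordinates are uniform and $t$-wise independent.

For $f:\Omega\to[0,1]$ with mean $\mu>0$, define
$$\delta^f_i(s)=\frac L\mu\,\mathbb E\bigl[f\,\mathbf 1\{\omega_i=s\}\bigr]-1,\qquad H(f)=\frac1L\sum_{i=1}^m\sum_{s\in\Sigma}\varphi\bigl(\delta_i^f(s)\bigr),$$
where $\varphi(\delta)=\delta\min\{\delta,1\}$. Note that $\delta^f_i(s)\ge-1$, that $\sum_s\delta_i^f(s)=0$, and that $\varphi\ge0$ on $[-1,\infty)$.

**Proposition 2.** *We have $H(f)\le4t\mu^{-2/t}$.*

**Proof of Proposition 2.** Write $H=H(f)$. Since $\mu\le1$, we may assume that $H\ge4t$. Put
$$u_i(s)=\min\{\delta^f_i(s),1\},\qquad\xi_i=u_i(\omega_i)-\mathbb E\,u_i(\omega_i),\qquad Z=\sum_i\xi_i.$$
Then $|\xi_i|\le2$. Because $u_i(s)^2\le\varphi(\delta_i^f(s))$, we have $\sum_i\mathbb E\,\xi_i^2\le H$. Also,
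$$\mathbb E[fZ]=\frac\mu L\sum_{i,s}u_i(s)\delta^f_i(s)=\mu H.$$

Let $Z'$ be a sum of fully independent variables distributed as the $\xi_i$. By $t$-wise independence, $\mathbb E Z^t=\mathbb E(Z')^t$. Set $\lambda=\sqrt{t/H}\le1/2$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $\mathbb E\,e^{\pm\lambda Z'}\le e^{\lambda^2H}=e^t$. Since $u^t\le(t/e)^t(e^u+e^{-u})$ for real $u$,
$$\mathbb EZ^t\le2(t/\lambda)^t=2(tH)^{t/2}.$$
Hölder's inequality and $0\le f\le1$ now give
$$\mu H\le\mu^{1-1/t}\,2^{1/t}\sqrt{tH}.$$
Thus $H\le2^{2/t}t\mu^{-2/t}$. □

For $a\in\Omega$ and $z\in\Sigma^m$, let $\operatorname{agr}(a,z)=|\{i:\omega_i(a)=z_i\}|$.

**Proposition 3.** *Let $\mathcal Z\subseteq\Sigma^m$ contain at least half of all words, and let $\theta>0$. Suppose that there are nonnegative functions $f_j,g_j$ with*
$$\theta-\operatorname{agr}(a,z)=\theta\sum_{j=1}^Sf_j(a)g_j(z)\qquad\forall a\in\Omega,\ z\in\mathcal Z.\tag{5}$$
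*Then $\theta\ge m/(32tS^{2/t})$.*

**Proof of Proposition 3.** Discard zero terms, and rescale so that $\max f_j=1$. Then (5) implies $g_j\le1$. Extend each $g_j$ by zero outside $\mathcal Z$.

Draw $a$ from $\Omega$ and, independently, $z$ uniformly from $\Sigma^m$. Put $\mu_j=\mathbb Ef_j$ and $\nu_j=\mathbb Eg_j$. We may ignore terms with $\mu_j\nu_j=0$. Taking expectations in (5) gives $\sum_j\mu_j\nu_j\le1$.

Let $Y=L\operatorname{agr}(a,z)-m$. For each fixed $z$, pairwise independence gives $\mathbb E_aY=0$ and
$$\mathbb E_a[\operatorname{agr}\cdot Y]=L\operatorname{Var}_a(\operatorname{agr})=m(1-1/L)\ge m/2.$$
Multiplying (5) by $Y$ and averaging therefore yields
$$\theta\sum_j\mathbb E[f_jg_jY]\le-m/4.\tag{6}$$

We next bound each term from below. For $\delta,\delta'\ge-1$, we have $\delta\delta'\ge-\varphi(\delta)-\varphi(\delta')$. It suffices to check the case $-1\le\delta<0<\delta'$. There, $|\delta\delta'|\le\delta^2+\delta'^2$ if $\delta'\le1$, and $|\delta\delta'|\le\delta'$ otherwise.

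Define $\delta_i^{g_j}$ and $H(g_j)$ using the coordinates of $z$. Then
$$
\begin{aligned}
\mathbb E[f_jg_jY]&=\frac{\mu_j\nu_j}L\sum_{i,s}\delta_i^{f_j}(s)\,\delta_i^{g_j}(s)\\
&\ge-\mu_j\nu_j\bigl(H(f_j)+H(g_j)\bigr)\\
&\ge-8t(\mu_j\nu_j)^{1-2/t}.
\end{aligned}
$$
Here, the equality follows from the independence of $a$ and $z$ and the fact that each $\delta_i$ sums to zero. The last inequality follows from Proposition 2 and $\mu_j,\nu_j\le1$.

By concavity, $\sum_j(\mu_j\nu_j)^{1-2/t}\le S^{2/t}$. Together with (6), this gives $m/4\le8t\theta S^{2/t}$. □

### 5.2. A Circuit That Tolerates Anchors

The following set system is responsible for the dependence on $k$.

**Proposition 4.** *Let $1\le h\le b$, $D\ge256hb$, and $N=\lceil D/h\rceil$. There is a list of $D$ subsets of $\{1,\dots,N\}$, each of size $h$, such that every $b$-element set contains fewer than $\lceil4b/h\rceil$ members of the list.*

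**Proof of Proposition 4.** For $h=1$, take the singletons. For $h\ge2$, choose the subsets independently and uniformly. Put $p=\lceil4b/h\rceil$ and $\zeta=N/b\ge256$. A random subset lies in a given $b$-element set with probability at most $\zeta^{-h}$. The failure probability is thus at most
$$\binom Nb\binom Dp\zeta^{-hp}\le(e\zeta)^{hp/4}\Bigl(\frac{e\zeta h^2}4\Bigr)^p\zeta^{-hp}\le\Bigl(\tfrac32e^{3/4}\zeta^{-1/4}\Bigr)^{hp}<1.$$
Here, the first inequality uses $b\le hp/4$ and $D/p\le\zeta h^2/4$. The second uses $p\le hp/2$ and $(h/2)^{2/h}\le e^{1/e}<3/2$. □

For the rest of this subsection and the next, let $3\le k\le b$, let $t$ be even with $2\le t\le b$, and let $L$ be a power of two. Set
$$h=k-2,\qquad\beta=\lceil b/k+t\log n\rceil,\qquad m=\beta L,\qquad D=mL,$$
and assume that
$$L\ge t\log^2n,\qquad256hb\le D\le n.\tag{7}$$

Let $q$ be the least power of two with $q\ge m$, so that $q\le2m\le n$. Fix distinct $\alpha_1,\dots,\alpha_m\in\mathbb F_q$ and a surjective $\mathbb F_2$-linear map $\pi:\mathbb F_q\to\Sigma=\mathbb F_2^{\log L}$. For a *message* $a\in\Omega=\mathbb F_q^t$, put
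$$\omega_i(a)=\pi\Bigl(\sum_{j=1}^ta_j\alpha_i^{j-1}\Bigr).$$
By polynomial interpolation, these coordinates are uniform and $t$-wise independent when $a$ is uniform. The $D$ pairs $(i,s)\in\{1,\dots,m\}\times\Sigma$ are called *terminals*. We write $T(a)=\{(i,\omega_i(a)):1\le i\le m\}$.

Our circuit consists of *sources*, which have no input wires, and AND and OR gates, which have two input wires each, possibly from the same gate. We count sources as gates. Given a set $X$ of *forced* gates, every gate of $X$ has value one, every other source has value zero, and the remaining gates are evaluated as usual. The circuit has four parts.

**Selectors.** There are $b$ disjoint selectors. For $j\le t$, selector $j$ has one source for each element of $\mathbb F_q$, together with a tree of OR gates whose root $e_j$ computes their disjunction. For $j>t$, selector $j$ is a single source $e_j$.

**Encoder.** The encoder reads the sources of the first $t$ selectors. Suppose that in each selector $j\le t$ exactly the source indexed by $a_j$ has value one. Each of the $t\log q$ bits of $a$, and its negation, is an OR of $q/2$ sources. Each bit of $\omega(a)$ is a parity of message bits. We compute it together with its negation, using six gates per binary parity operation. For each $i$, a tree of $O(L)$ AND gates then produces gates $d_{i,s}$ such that $d_{i,s}=1$ exactly when $s=\omega_i(a)$. The encoder has $O(mt\log^2n+D)$ gates.

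**Check network.** Take a superconcentrator from Fact 1 with $N=\lceil D/h\rceil\ge b$ inputs. Identify $b$ of its inputs with $e_1,\dots,e_b$, and delete all vertices not reachable from them. Replace each remaining noninput vertex by a nonempty tree of AND gates computing the conjunction of its predecessors. All $N$ outputs remain, and we call the corresponding gates *check gates*. Any $b$ check gates can be linked to $e_1,\dots,e_b$ by gate-disjoint paths.

**Terminal wires.** Use Proposition 4 to assign a set $W_{i,s}$ of $h$ check gates to each terminal. Terminal $(i,s)$ receives one wire from $d_{i,s}$ and one from each gate of $W_{i,s}$. It is *satisfied* if all these $h+1$ gates have value one.

By (7), the circuit has $O(D)$ gates.

**Proposition 5.** *The circuit has the following properties.*

*(i) For each message $a$, some set of $b$ forced sources makes the set of satisfied terminals equal to $T(a)$.*

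*(ii) If at most $b$ gates are forced, then the satisfied terminals either number at most $13\beta$ or all lie in one set $T(a)$.*

**Proof of Proposition 5.** For (i), force the source indexed by $a_j$ for $j\le t$, and force $e_j$ for $j>t$. Every $e_j$ has value one, and hence so does every check gate. The encoder then gives the claim.

For (ii), suppose first that fewer than $b$ check gates have value one. By Proposition 4 and $h\ge k/3$, the number of satisfied terminals is less than $\lceil4b/h\rceil\le13\beta$.

Otherwise, link $e_1,\dots,e_b$ by disjoint paths to $b$ check gates of value one. Let $B_j$ be the union of selector $j$ and the path starting at $e_j$. The sets $B_j$ are pairwise disjoint.

We claim that each $B_j$ contains a forced gate. If the path contains none, we follow it backward through AND gates and find that $e_j$ has value one. This requires a forced gate in selector $j$, which proves the claim.

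At most $b$ gates are forced, so each $B_j$ contains exactly one and there are no others. In particular, no encoder gate is forced, and each selector has at most one source of value one. Choose a message $a$ consistent with these sources. By monotonicity, $d_{i,s}=1$ implies $s=\omega_i(a)$. □

### 5.3. From the Circuit to a Graph

**Proposition 6.** *There is an absolute constant $\kappa\ge1$ with the following property. Under (7), some graph with at most $\kappa D$ vertices contains the terminals as vertices and satisfies:*

*(i) For each message $a$, some feasible pair has exactly $T(a)$ as its set of engaged terminals.*

*(ii) In each feasible pair, the engaged terminals either number at most $13\beta$ or all lie in one set $T(a)$.*

**Proof of Proposition 6.** We first build an auxiliary graph $G_0$. For a gate $g$, let $h_g=h$ if $g$ is a check gate, and let $h_g=1$ otherwise. Suppose that $g$ has $d$ outgoing wires, and put $n_g=\max\{1,\lceil d/h_g^2\rceil\}$.

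The *gadget* of $g$ contains a path consisting of an *entry* vertex followed by $(h_g+1)n_g$ *spine* vertices. Divide the spine into $n_g$ groups of size $h_g+1$. For each group, add $h_g$ *ports* adjacent to all vertices of that group.

Assign the outgoing wires to the ports, at most $h_g$ per port. Each wire becomes an edge from its port to the receiving terminal or to the entry of the receiving gate. The graph is simple, because a port carrying several wires belongs to a check gate, whose wires lead to distinct terminals.

Give the vertices the following *demands*, all of which lie between $1$ and $k$.

| Vertex | Demand |
|---|---|
| Entry of a source or an OR gate | $2$ |
| Entry of an AND gate | $3$ |
| Spine vertex | its degree in $G_0$, at most $h_g+2$ |
| Port | $h_g+1$ |
| Terminal | $h+1$ |

To obtain $G$, add a clique on $k+1$ vertices, and join each vertex of demand $j$ to $k-j$ clique vertices. An engaged vertex of demand $j$ must then have at least $j$ of its $G_0$-neighbors in $C\cup A$. This condition is also sufficient when the clique is engaged.

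*Number of vertices.* A gadget has at most $4h_g+3d/h_g$ vertices. The check gates have $hD$ outgoing wires in total, so their gadgets have at most $4hN+3D\le11D$ vertices. There are $O(D)$ other gates and wires, there are $D$ terminals, and $k+1\le D$. The total is $O(D)$, with an absolute constant.

*Proof of (ii).* Let $(C,A)$ be an anchored $k$-core with $|A|\le b$. Force the gates whose gadgets meet $A$. There are at most $b$ of them. We claim that the gadget of a gate of value zero is disjoint from $C\cup A$.

We use induction in topological order. A gate $g$ of value zero is not forced, so its gadget contains no anchor. By induction, its entry has at most two $G_0$-neighbors in $C\cup A$ if $g$ is an AND gate, and at most one otherwise. These counts include the first spine vertex. Hence the entry is not engaged.

Each spine vertex needs all its $G_0$-neighbors, so no spine vertex is engaged. Each port is left with at most $h_g$ possible $G_0$-neighbors in $C\cup A$, which is below its demand. This proves the claim.

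An engaged terminal needs all its $h+1$ neighboring ports, so it is satisfied. Proposition 5(ii) now gives (ii). Taking $A=\emptyset$, for which all gates have value zero, also shows that the $k$-core of $G$ is exactly the clique.

*Proof of (i).* Anchor the entries of the $b$ sources given by Proposition 5(i). Engage the clique, the satisfied terminals, and all nonanchor vertices in gadgets of gates of value one. Spine vertices and ports meet their demands inside their own gadgets. Engaged entries meet theirs through the first spine vertex and the incoming wires of value one. Satisfied terminals have all their neighboring ports engaged. The pair is therefore feasible. □

### 5.4. The Lower Bound

**Theorem 3.** *There are absolute constants $\kappa_0,\kappa_1>0$ such that the following holds. Let $3\le k\le b$, let $t$ be even with $2\le t\le b$, and put $\beta=\lceil b/k+t\log n\rceil$. If*
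$$n\ge\kappa_0\bigl(kb+\beta t^2\log^4n\bigr),$$
*then there is an $n$-vertex graph on which, for every $S\ge1$, every relaxation $Q$ of size at most $S$ satisfies*
$$\operatorname{gap}(Q)\ge\frac{\kappa_1\sqrt{n/\beta}}{t\,S^{2/t}}.$$
*The bound holds even if the gap is taken only over 0–1 weights.*

**Proof of Theorem 3.** Set $\kappa_0=1024\kappa$, and let $L$ be the largest power of two with $\kappa\beta L^2\le n$. Then
$$D=\beta L^2>\frac n{4\kappa}\ge256\bigl(kb+\beta t^2\log^4n\bigr),$$
so (7) holds. Take the graph from Proposition 6, and pad it to $n$ vertices with isolated vertices.

Let $\mathcal Z$ be the set of words $z$ with $\operatorname{agr}(a,z)<6\beta$ for every message $a$. There are $q^t\le n^t\le2^\beta$ messages. A uniform word therefore lies outside $\mathcal Z$ with probability at most
$$2^\beta\binom m{6\beta}L^{-6\beta}\le2^\beta(e/6)^{6\beta}\le\tfrac12.$$
For $z\in\mathcal Z$, let $c^z$ be the characteristic vector of the terminals $(i,z_i)$. By Proposition 6(ii), the integer optimum for $c^z$ is at most $13\beta$.

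Let $\rho$ be the gap of $Q$ over 0–1 weights. We may assume that it is finite. Put $\theta=13\beta\rho$, so that $(c^z)^Tx\le\theta$ is valid for $Q$ whenever $z\in\mathcal Z$.

For each message $a$, Proposition 6(i) gives a point of $Q$ at which $(c^z)^Tx=\operatorname{agr}(a,z)$ for all $z$. Fix a lift of this point to the extended formulation, and let $f_j(a)\ge0$ be its slack in the $j$th inequality. By LP duality, there are multipliers $\lambda_j(z)\ge0$ with
$$\theta-\operatorname{agr}(a,z)=\lambda_0(z)+\sum_{j=1}^S\lambda_j(z)f_j(a)\qquad\forall a\in\Omega,\ z\in\mathcal Z.$$
Apply Proposition 3 with $S+1$ terms. Since $(S+1)^{2/t}\le2S^{2/t}$, we get
$$13\beta\rho\ge\frac{\beta L}{64\,t\,S^{2/t}}.$$
The theorem follows from $L>\frac12\sqrt{n/(\kappa\beta)}$. □

**Corollary 1.** *The following statements hold for all sufficiently large $n$.*

*(i) Fix $d\ge1$. If $k\ge3$ and $k\log^2n\le b\le n/(k\log^7n)$, there is an $n$-vertex graph on which every relaxation of size at most $n^d$ has gap $\Omega\bigl(2^{-d}\sqrt{kn/b}/\log n\bigr)$.*

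*(ii) Fix $0<\varepsilon<1/2$. If $3\le k\le b\le n^{\varepsilon/4}$, there is an $n$-vertex graph on which every relaxation with gap at most $n^{1/2-\varepsilon}$ has size at least $n^{\varepsilon b/6}$.*

**Proof of Corollary 1.** For (i), take $t=2\lceil\log n\rceil$ and $S=n^d$. Then $t\le b$, $\beta\le6b/k$, and $S^{2/t}\le2^d$. Moreover, $kb+\beta t^2\log^4n=O(n/\log n)$, so Theorem 3 applies.

For (ii), let $t$ be the largest even integer at most $b$. Then $t\ge2b/3$ and $\beta\le2b\log n$. Theorem 3 applies because $kb+\beta t^2\log^4n\le3b^3\log^5n=o(n)$. It gives
$$S^{2/t}\ge\frac{\kappa_1n^\varepsilon}{b^{3/2}\sqrt{2\log n}}\ge n^{\varepsilon/2}.$$
Hence $S\ge n^{\varepsilon t/4}\ge n^{\varepsilon b/6}$. □

**Remark 2.** For fixed $\varepsilon$, the exponent in Corollary 1(ii) has the correct order. Each anchor set $A\subseteq R$ with $|A|\le b$ has a unique maximal engaged set. Requiring $x$ to be at most a convex combination of the characteristic vectors of these sets gives a relaxation with gap one and size at most $(n+1)^b+n$.

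## 6. Conclusion and Future Work

The reduced relaxation can have gap $\Omega(n/b)$ for every $2\le k\le b\le n/8$. For $k\le2$, an explicit compact formulation removes the gap entirely. For $b\ge k$, a linear-size formulation with gap $O(\sqrt{kn/b})$ always exists. For $k\ge3$ and budgets in the range of Corollary 1(i), this is the best worst-case gap that polynomial-size linear formulations can achieve over nonnegative weights, up to a factor of $O(\log n)$.

We have not removed this logarithmic factor, and our lower bound does not cover semidefinite formulations. We also report no computational experiments. It would be useful to test the forest formulation on the benchmark networks of Kroger et al. (2024), for example by optimizing over admissible labelings inside a Lagrangian or column generation scheme.

## References

Alon N, Boppana RB (1987) The monotone circuit complexity of Boolean functions. *Combinatorica* 7(1):1–22.

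Anderson R, Mayr EW (1984) A P-complete problem and approximations to it. Technical report, Stanford University.

arXiv:2612.35578 (2026) Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint.

Bazzi A, Fiorini S, Pokutta S, Svensson O (2019) No small linear program approximates vertex cover within a factor $2-\varepsilon$. *Math. Oper. Res.* 44(1):147–172.

Bhawalkar K, Kleinberg J, Lewi K, Roughgarden T, Sharma A (2015) Preventing unraveling in social networks: The anchored $k$-core problem. *SIAM J. Discrete Math.* 29(3):1452–1475.

Braun G, Fiorini S, Pokutta S, Steurer D (2015) Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.* 40(3):756–772.

Braun G, Pokutta S (2016) Common information and unique disjointness. *Algorithmica* 76(3):597–629.

Braverman M, Moitra A (2013) An information complexity approach to extended formulations. *Proc. 45th ACM Sympos. Theory Comput.*, 161–170.

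Brown-Cohen J, Raghavendra P (2020) Extended formulation lower bounds for refuting random CSPs. *Proc. ACM-SIAM Sympos. Discrete Algorithms*. arXiv:1911.02911.

Chitnis R, Fomin FV, Golovach PA (2013) Preventing unraveling in social networks gets harder. *Proc. AAAI Conf. Artificial Intelligence*. arXiv:1304.6420.

Feige U, Jozeph S (2014) Demand queries with preprocessing. *Proc. 41st Internat. Colloquium Automata Languages Programming*, 477–488.

Guignard M, Kim S (1987) Lagrangean decomposition: A model yielding stronger Lagrangean bounds. *Math. Programming* 39(2):215–228.

Kroger S, Validi H, Hicks IV (2024) Maximizing engagement in large-scale social networks. *INFORMS J. Optim.* 6(3–4):196–213.

Laishram R, Sarıyüce AE, Eliassi-Rad T, Pinar A, Soundarajan S (2020) Residual core maximization: An efficient algorithm for maximizing the size of the $k$-core. *Proc. SIAM Internat. Conf. Data Mining*, 325–333.

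Martin RK, Rardin RL, Campbell BA (1990) Polyhedral characterization of discrete dynamic programming. *Oper. Res.* 38(1):127–138.

Pippenger N (1977) Superconcentrators. *SIAM J. Comput.* 6(2):298–304.

Schmidt JP, Siegel A, Srinivasan A (1995) Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.* 8(2):223–250.

Seidman SB (1983) Network structure and minimum degree. *Soc. Networks* 5(3):269–287.

Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43(3):441–466.

Zhang F, Zhang W, Zhang Y, Qin L, Lin X (2017) OLAK: An efficient algorithm to prevent unraveling in social networks. *Proc. VLDB Endowment* 10(6):649–660.
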